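\documentclass[preprint,3p]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\spl}{\operatorname{sp}}

\begin{document}

\begin{frontmatter}

\title{Coherence of Discrete Imprecise Copulas\\ Beyond Dense Alternating Sign Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study bivariate imprecise copulas on a uniform $n\times n$ grid. They are known to be coherent when both bounds correspond to dense Alternating Sign Matrices (ASM). We prove coherence under a much weaker assumption: the rows, or the columns, of each bound can be split into two supermodular submatrices. The bounds need not correspond to ASM, and the result covers all convex combinations of dense ASM as well as all ASM that are dense in one direction only. The number two is best possible. For every $n\ge 9$ we give a dual pair of ASM whose bounds split into three supermodular submatrices and which does not avoid sure loss. Dual pairs of ASM that do not avoid sure loss were previously known for $n\ge 17$. We also prove that a chain of dual pairs has at most $n-2$ members, and that for $n\ge5$ the dense chain of Ko\v{s}ir and Perrone is the only one of this length.
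\end{abstract}

\begin{keyword}
Imprecise copulas \sep Discrete quasi-copulas \sep Coherence \sep Duality \sep Alternating Sign Matrices.
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

When the available information does not single out one probability distribution, the theory of imprecise probability \cite{Walley} works with lower and upper bounds instead. For two random variables this leads to bivariate $p$-boxes \cite{PVMM}. By Sklar's Theorem \cite{Sklar}, the dependence between the variables is described by a copula, and partial knowledge of the dependence is described by an \textit{imprecise copula} \cite{MMPV}. This is a pair $P\le Q$ of quasi-copulas that satisfies certain inequalities on every rectangle.

\smallskip
These inequalities do not guarantee that the model is consistent. An imprecise copula \textit{avoids sure loss} if some copula lies between its bounds, and it is \textit{coherent} if its bounds are the envelopes of such copulas. Omladi\v{c} and Stopar \cite{OS} showed that both properties can fail. They also showed that repeated use of the main and the opposite defect transformations of Dibala et al.\ \cite{DSMK} shrinks every imprecise copula, in the limit, to a self-dual one, also called a \textit{dual pair}. It is therefore of interest to find structural conditions that force coherence, and to understand dual pairs.

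\smallskip
On a uniform $n\times n$ grid, quasi-copulas form a polytope whose vertices correspond to the Alternating Sign Matrices (ASM) \cite{AST,Striker}. Ko\v{s}ir and Perrone \cite{KP} found that the dense ASM $F_n^{n-1},\ldots,F_n^2$ of Brualdi and Schroeder \cite{BS} form a chain of dual pairs that cannot be extended, and proved that each pair in the chain is coherent \cite[Cor.~4.9, Thm.~4.10]{KP}. They asked whether a dual pair of ASM can fail to avoid sure loss, and when convex combinations preserve duality. The strongest results in this direction that we know of are due to Ko\v{s}ir, Perrone and Stopar \cite{KPS}. They prove that every imprecise copula whose two bounds correspond to dense ASM is coherent \cite[Thm.~4.1]{KPS}, and for each $n\ge17$ they construct a dual pair of ASM that does not avoid sure loss \cite[Prop.~7.2]{KPS}. They also study extensions to the full domain, which we do not consider. Both coherence theorems rest on the explicit form of dense ASM, and for each $n$ they concern finitely many vertices of the polytope.

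\smallskip
Here we identify a property of dense ASM that suffices for coherence on its own. The \textit{splitting number} of a discrete quasi-copula is the least number of supermodular submatrices into which its rows, or its columns, can be split. Copulas have splitting number one, and dense ASM give splitting number at most two. Our main result, Theorem~\ref{th:main}, states that a discrete imprecise copula is coherent if both bounds have splitting number at most two, and that it avoids sure loss if one of them does. No integrality is assumed. The theorem contains the two coherence theorems above, and it applies to all convex combinations of dense ASM and to all ASM that are dense only in rows or only in columns. Theorem~\ref{th:nine} shows that two cannot be replaced by three, even for dual pairs of ASM, and lowers the size $17$ of \cite{KPS} to $9$. We also show that the chain of \cite{KP} is a longest chain of dual pairs and, for $n\ge5$, the only longest one among all real-valued discrete quasi-copulas (Theorem~\ref{th:chain}).

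\smallskip
Two ideas are taken from these papers. The proof of \cite[Thm.~4.10]{KP} corrects $Q(F_n^k)$ separately on its even and on its odd rows, and our construction generalizes this device. Treating the two bounds separately, through their defect transformations, comes from the proof of \cite[Thm.~4.1]{KPS}.

\smallskip
Section~\ref{sec:prelim} fixes the notation and lists the results that we quote. In Section~\ref{sec:split} we introduce the splitting number and prove the main theorem. Section~\ref{sec:dense} applies it to convex combinations of dense ASM and to chains of dual pairs. Section~\ref{sec:nine} contains the dual pairs that do not avoid sure loss. Some open questions close the paper.

\section{Discrete quasi-copulas, defect transformations, and dual pairs}
\label{sec:prelim}

All copulas and quasi-copulas below are discrete. As in \cite{KP}, we rescale them to the grid $L_n^2$, where $L_n=\{0,1,\ldots,n\}$.

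\subsection{Quasi-copulas and their matrices}

A rectangle $R=[i,k]\times[j,l]$, with $i\le k$ and $j\le l$ in $L_n$, has \emph{main corners} $(i,j),(k,l)$ and \emph{opposite corners} $(i,l),(k,j)$. Its volume with respect to $P:L_n^2\to\mathbb{R}$ is
\[
V_P(R)=P(i,j)+P(k,l)-P(i,l)-P(k,j).
\]
We allow degenerate rectangles, whose volume is $0$. If $V_P(R)<0$, we call $R$ a \emph{negative rectangle} of $P$.

\begin{definition}
A function $P:L_n^2\to[0,n]$ is a \emph{quasi-copula} if $P(i,0)=P(0,i)=0$ and $P(i,n)=P(n,i)=i$ for all $i\in L_n$, and every negative rectangle of $P$ lies in $[1,n-1]^2$. A quasi-copula is a \emph{copula} if it has no negative rectangle, and it is \emph{proper} otherwise.
\end{definition}

The unit square $[r-1,r]\times[s-1,s]$ is the \emph{cell} $(r,s)$. The volumes $a_{rs}$ of the cells form an $n\times n$ matrix $A=A(P)$, which determines $P$, and we write $P=Q(A)$. The rows and columns of $A$ sum to $1$ and their partial sums lie in $[0,1]$. The integer matrices with this property are the ASM, so ASM correspond to integer-valued quasi-copulas. Permutation matrices correspond to integer-valued copulas.

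\subsection{Defect transformations and imprecise copulas}

The \emph{main} and the \emph{opposite transformation} of a quasi-copula $P$ are given by
\begin{align*}
P_M(x)&=P(x)-\min\{V_P(R);\ x\text{ is a main corner of }R\},\\
P_O(x)&=P(x)+\min\{V_P(R);\ x\text{ is an opposite corner of }R\}.
\end{align*}
We have $P_O\le P\le P_M$, and both $P_M$ and $P_O$ are quasi-copulas \cite[Thm.~4.3]{DSMK}.

\begin{definition}
A pair $(P,Q)$ of quasi-copulas is an \emph{imprecise copula} if
\begin{equation}\label{eq:IC}
V_P(R)+Q(x)-P(x)\ge0\quad\text{and}\quad V_Q(R)+Q(y)-P(y)\ge0
\end{equation}
for every rectangle $R$, every main corner $x$ and every opposite corner $y$ of $R$. It is a \emph{dual pair} if $P_M=Q$ and $Q_O=P$. It \emph{avoids sure loss} if there is a copula $C$ with $P\le C\le Q$. It is \emph{coherent} if, in addition, $P$ is the point-wise infimum and $Q$ the point-wise supremum of these copulas.
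\end{definition}

Conditions \eqref{eq:IC} say exactly that $P_M\le Q$ and $P\le Q_O$ \cite[Thm.~5.2]{DSMK}. Unlike \cite{KP}, we do not require the bounds to be proper unless we say so.

We use three symmetries. Transposing $A(P)$, or rotating it by $180^\circ$, commutes with both transformations. Reversing the order of the columns of $A(P)$ gives the \emph{reflection} $P^\sigma(i,j)=i-P(i,n-j)$. It maps copulas to copulas, reverses the point-wise order, and exchanges main and opposite corners. Hence $(P^\sigma)_M=(P_O)^\sigma$ \cite[Lemma~6]{OS}.

\subsection{Dense alternating sign matrices}

An ASM is \emph{row-dense} if none of its rows has a zero between two nonzero entries, \emph{column-dense} if its transpose is row-dense, and \emph{dense} if it is both (cf.\ \cite{FHS}). For $1\le k\le n$, the dense ASM $F_n^k$ of \cite{BS} has entries
\begin{equation}\label{eq:F}
(F_n^k)_{rs}=\begin{cases}
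(-1)^{r+s-k-1}&\text{if }|r-s|\le k-1\text{ and }|r+s-n-1|\le n-k,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
By \cite[Thm.~4.8]{KP},
\begin{equation}\label{eq:KP}
Q(F_n^k)_M=Q(F_n^{k-1})\quad\text{and}\quad Q(F_n^k)_O=Q(F_n^{k+1})\qquad\text{for }2\le k\le n-1.
\end{equation}

\section{Splitting number and coherence}
\label{sec:split}

We first build a copula from a single supermodular set of rows of a quasi-copula. We then apply the construction to two such sets that cover all the rows.

\subsection{Copulas from supermodular sets of rows}

\begin{definition}
Let $P$ be a quasi-copula. A set $X\subseteq L_n$ is \emph{$P$-supermodular} if $P$ is supermodular on $X\times L_n$, that is, if $j\mapsto P(k,j)-P(i,j)$ is nondecreasing for all $i<k$ in $X$. The \emph{row splitting number} of $P$ is the least number of $P$-supermodular sets that cover $L_n$. The \emph{splitting number} $\spl(P)$ is the smaller of the row splitting numbers of $P$ and of its transpose.
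\end{definition}

Thus $\spl(P)=1$ if and only if $P$ is a copula. A $P$-supermodular set remains so when $0$ and $n$ are added to it. The relation ``$i\le k$ and $\{i,k\}$ is $P$-supermodular'' is a partial order on $L_n$. So, by Dilworth's theorem \cite{Dilworth}, the row splitting number is at most two unless there are three horizontal grid lines each two of which carry the horizontal sides of a negative rectangle.

\begin{lemma}\label{lem:copula}
Let $P$ be a quasi-copula and let $X$ be a $P$-supermodular set containing $0$ and $n$. Suppose that $\{a+1,\ldots,b-1\}$ is $P$-supermodular for any two consecutive elements $a<b$ of $X$. For such $a,b$ and $a\le i\le b$ put
\begin{equation}\label{eq:CX}
C_X(i,j)=P(i,j)-\min\Big\{\min_{l\le j}V_P([a,i]\times[l,j]),\ \min_{l\ge j}V_P([i,b]\times[j,l])\Big\}.
\end{equation}
Then $C_X$ is a copula, $P\le C_X\le P_M$, and $C_X=P$ on $X\times L_n$.
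\end{lemma}

\begin{proof}
All rectangles in \eqref{eq:CX} have $(i,j)$ as a main corner, and those with $l=j$ are degenerate. Hence $P\le C_X\le P_M$, and $C_X$ has the boundary values of a copula. If $i\in\{a,b\}$, each of these rectangles is degenerate or has its horizontal sides on the lines $a$ and $b$, so it is not negative. Thus $C_X=P$ on $X\times L_n$. In particular, the definitions on adjacent strips agree.

It remains to prove that $C=C_X$ is supermodular on each strip $[a,b]\times L_n$. The function $h(j)=P(b,j)-P(a,j)$ is nondecreasing. Put
\[
g(j,l)=P(a,j)-P(b,l)+\min\{h(j),h(l)\}=
\begin{cases}
P(a,j)-P(a,l)&\text{if }l\le j,\\
P(b,j)-P(b,l)&\text{if }l\ge j.
\end{cases}
\]
Then \eqref{eq:CX} reads
\begin{equation}\label{eq:max}
C(i,j)=\max_{l\in L_n}\big(P(i,l)+g(j,l)\big).
\end{equation}
For fixed $l$, the function $g(j,l)-P(a,j)$ is nondecreasing in $j$. The function
\[
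g(j,l)-P(b,j)=-P(b,l)+\min\{0,h(l)-h(j)\}
\]
is nonincreasing in $j$. By \eqref{eq:max}, both $C(i,\cdot)-C(a,\cdot)$ and $C(b,\cdot)-C(i,\cdot)$ are therefore nondecreasing for $a\le i\le b$.

For the remaining rectangles we use the argument by which maximization preserves supermodularity \cite{Topkis}. Let $a<i<k<b$ and $j<j'$. Choose $l'$ and $l$ that attain the maximum in \eqref{eq:max} at $(i,j')$ and at $(k,j)$, respectively, so that
\[
S:=C(i,j')+C(k,j)=P(i,l')+P(k,l)+g(j',l')+g(j,l).
\]
If $l\le l'$, then $P(i,l')+P(k,l)\le P(i,l)+P(k,l')$, because $\{i,k\}$ is $P$-supermodular. Hence
\[
S\le\big(P(i,l)+g(j,l)\big)+\big(P(k,l')+g(j',l')\big)\le C(i,j)+C(k,j').
\]
If $l'<l$, then $g(j',l')+g(j,l)\le g(j,l')+g(j',l)$, because $h$ is nondecreasing and $(u,v)\mapsto\min\{u,v\}$ is supermodular. Hence
\[
S\le\big(P(i,l')+g(j,l')\big)+\big(P(k,l)+g(j',l)\big)\le C(i,j)+C(k,j').
\]
In both cases $V_C([i,k]\times[j,j'])\ge0$.
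\end{proof}

\subsection{Quasi-copulas with splitting number at most two}

We write $\wedge$ and $\vee$ for the point-wise minimum and maximum.

\begin{proposition}\label{prop:two}
Let $P$ be a quasi-copula and let $L_n=X\cup Y$, where $X$ and $Y$ are $P$-supermodular and both contain $0$ and $n$. Then:
\begin{enumerate}
\item[(a)] $C_X$ and $C_Y$ are copulas with $P=C_X\wedge C_Y$ and $P_M=C_X\vee C_Y$.
\item[(b)] There are copulas $C_X'$ and $C_Y'$ with $P=C_X'\vee C_Y'$ and $P_O=C_X'\wedge C_Y'$.
\item[(c)] The sets $X$ and $Y$ are $P_M$-supermodular and $P_O$-supermodular.
\item[(d)] If $A(P)$ is an ASM, these four copulas correspond to permutation matrices.
\end{enumerate}
\end{proposition}

\begin{proof}
The complement of $X$ is contained in $Y$ and vice versa, so Lemma~\ref{lem:copula} applies to both sets. We claim that
\begin{equation}\label{eq:cross}
C_Y=P_M\ \text{ on }X\times L_n,\qquad C_X=P_M\ \text{ on }Y\times L_n.
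\end{equation}
By symmetry it suffices to prove the first equality. Since $P\le C_Y\le P_M$, we only need to show that $C_Y(i,j)\ge P(i,j)-V_P(R)$ whenever $i\in X$ and $R$ is a negative rectangle with main corner $(i,j)$.

Let $(k,l)$ be the other main corner of $R$. Since $R$ is negative, $k\notin X$. Hence $k\in Y$, and then $i\notin Y$. Let $a<i<b$ be the consecutive elements of $Y$ that enclose $i$. If $k>i$, then $k\ge b$, and $\{b,k\}\subseteq Y$ gives
\[
V_P(R)=V_P([i,b]\times[j,l])+V_P([b,k]\times[j,l])\ge V_P([i,b]\times[j,l]).
\]
If $k<i$, then $k\le a$ and in the same way $V_P(R)\ge V_P([a,i]\times[l,j])$. In both cases \eqref{eq:CX} gives the required inequality, and \eqref{eq:cross} follows.

On every row, one of $C_X,C_Y$ thus equals $P$ and the other equals $P_M$. This proves (a). By \eqref{eq:cross}, $P_M$ agrees with a copula on $X\times L_n$ and with a copula on $Y\times L_n$, which proves (c) for $P_M$. The reflection $P^\sigma$ has the same supermodular sets as $P$. Applying these conclusions to $P^\sigma$ and reflecting back proves (b) and the rest of (c). Finally, formula \eqref{eq:CX} and the reflection preserve integrality, which gives (d).
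\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{th:main}
Let $(P,Q)$ be an imprecise copula on $L_n^2$.
\begin{enumerate}
\item[(a)] If $\spl(P)\le2$ or $\spl(Q)\le2$, then $(P,Q)$ avoids sure loss.
\item[(b)] If $\spl(P)\le2$ and $\spl(Q)\le2$, then $(P,Q)$ is coherent. More precisely, there are copulas $C_1,\ldots,C_4$ between $P$ and $Q$ with
\[
P=C_1\wedge C_2\quad\text{and}\quad Q=C_3\vee C_4.
\]
If $A(P)$ and $A(Q)$ are ASM, these copulas can be chosen to correspond to permutation matrices.
\item[(c)] If $(P,Q)$ is a dual pair and one of its bounds has splitting number at most two, then so does the other, and $(P,Q)=(C_1\wedge C_2,\,C_1\vee C_2)$ for two copulas $C_1,C_2$. In particular, $(P,Q)$ is coherent and $\frac12(P+Q)$ is a copula.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\spl(P)\le2$. Proposition~\ref{prop:two}(a), applied to $P$ or to its transpose, gives copulas with $C_1\wedge C_2=P$ and $C_1\vee C_2=P_M\le Q$. If $\spl(Q)\le2$, Proposition~\ref{prop:two}(b) likewise gives copulas with $C_3\vee C_4=Q$ and $C_3\wedge C_4=Q_O\ge P$. Together with Proposition~\ref{prop:two}(d), this proves (a) and (b).

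For a dual pair we have $P_M=Q$ and $Q_O=P$. The first claim of (c) then follows from Proposition~\ref{prop:two}(c). Moreover, $Q=C_1\vee C_2$ and $P+Q=C_1+C_2$.
\end{proof}

\begin{example}
The matrices
\[
A=\begin{pmatrix}
0&0&0&1&0\\
0&1&0&-1&1\\
0&0&1&0&0\\
1&-1&0&1&0\\
0&1&0&0&0
\end{pmatrix}\quad\text{and}\quad
B=\begin{pmatrix}
0&1&0&0&0\\
1&-1&0&1&0\\
0&0&1&0&0\\
0&1&0&-1&1\\
0&0&0&1&0
\end{pmatrix}
\]
are neither row-dense nor column-dense. For $P=Q(A)$ the sets $X=\{0,1,4,5\}$ and $Y=\{0,2,3,5\}$ are $P$-supermodular. The copulas $C_X$ and $C_Y$ correspond to the permutations $41352$ and $25314$, and $P_M=C_X\vee C_Y=Q(B)$. Since $Q(B)=P^\sigma$, we also have $Q(B)_O=P$. So $(Q(A),Q(B))$ is a coherent dual pair.
\end{example}

Lemma~\ref{lem:copula} also gives a criterion that depends only on the positions of the negative entries.

\begin{corollary}\label{cor:rows}
Let $(P,Q)$ be an imprecise copula on $L_n^2$. If the negative entries of one of the matrices $A(P)$, $A(Q)$ lie in two rows, or in two columns, then $(P,Q)$ avoids sure loss.
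\end{corollary}

\begin{proof}
By reflection and transposition we may assume that the negative entries of $A(P)$ lie in rows $r<r'$. Then $\{1,\ldots,r-1\}$, $\{r,\ldots,r'-1\}$ and $\{r',\ldots,n-1\}$ are $P$-supermodular. Lemma~\ref{lem:copula} with $X=\{0,n\}\cup\{r,\ldots,r'-1\}$ gives a copula with $P\le C_X\le P_M\le Q$.
\end{proof}

\section{Convex combinations of dense matrices and chains of dual pairs}
\label{sec:dense}

We now turn to the case in which the two supermodular sets consist of the even and of the odd lines. It is described by linear inequalities, and it includes all dense ASM.

\subsection{Polytopes with splitting number at most two}

\begin{definition}
We denote by $\D_n^{\mathrm{row}}$ the set of quasi-copulas on $L_n^2$ with $a_{rs}+a_{r,s+1}\ge0$ for all $r$ and all $s<n$, and by $\D_n^{\mathrm{col}}$ the set of those with $a_{rs}+a_{r+1,s}\ge0$ for all $r<n$ and all $s$. We put $\D_n=\D_n^{\mathrm{row}}\cap\D_n^{\mathrm{col}}$.
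\end{definition}

These three sets are convex polytopes that contain all copulas. In a row-dense ASM, every entry $-1$ has an entry $1$ immediately to its left and to its right. Hence $\D_n^{\mathrm{row}}$ contains $Q(A)$ for every convex combination $A$ of row-dense ASM. The same holds for $\D_n^{\mathrm{col}}$ and column-dense ASM, and for $\D_n$ and dense ASM.

\begin{corollary}\label{cor:D}
Each of the polytopes $\D_n^{\mathrm{row}}$, $\D_n^{\mathrm{col}}$, $\D_n$ is invariant under the main and the opposite transformation. An imprecise copula avoids sure loss if one of its bounds lies in $\D_n^{\mathrm{row}}\cup\D_n^{\mathrm{col}}$, and it is coherent if both do.
\end{corollary}

\begin{proof}
A quasi-copula $P$ lies in $\D_n^{\mathrm{col}}$ if and only if the set of even elements and the set of odd elements of $L_n$ are both $P$-supermodular. Transposition exchanges $\D_n^{\mathrm{col}}$ and $\D_n^{\mathrm{row}}$. Now apply Proposition~\ref{prop:two}(c) and Theorem~\ref{th:main}.
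\end{proof}

For bounds that correspond to dense ASM we recover \cite[Thm.~4.10]{KP} and \cite[Thm.~4.1]{KPS}. The next lemma extends the formulas of \cite[Cor.~4.6]{KP} for the main and the opposite defect to all of $\D_n$.

\begin{lemma}\label{lem:local}
Let $P\in\D_n$ and $A(P)=(a_{rs})$. For $1\le i,j\le n-1$,
\[
(P_M-P)(i,j)=\max\{0,-a_{ij},-a_{i+1,j+1}\},\qquad
(P-P_O)(i,j)=\max\{0,-a_{i,j+1},-a_{i+1,j}\}.
\]
\end{lemma}

\begin{proof}
Every domino, that is, every union of two cells with a common edge, has nonnegative volume. A rectangle with a side of even length is tiled by dominoes, so it is not negative. If both sides are odd, the rectangle with any one of its corner cells removed is tiled by dominoes. Its volume is then at least the volume of that corner cell. So only degenerate rectangles and single cells are needed in the definitions of $P_M$ and $P_O$.
\end{proof}

This answers the question of \cite{KP} on convex combinations in the case of the dual pairs in their chain.

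\begin{proposition}\label{prop:mix}
Let $n\ge4$ and let $\lambda_3,\ldots,\lambda_{n-1}\ge0$ have sum $1$. Put
\[
P=\sum_{k=3}^{n-1}\lambda_kQ(F_n^k),\qquad Q=\sum_{k=3}^{n-1}\lambda_kQ(F_n^{k-1}).
\]
Then $(P,Q)$ is a coherent imprecise copula. It is a dual pair if and only if all $k$ with $\lambda_k>0$ have the same parity.
\end{proposition}

\begin{proof}
The inequalities \eqref{eq:IC} are linear in $(P,Q)$, so $(P,Q)$ is an imprecise copula by \eqref{eq:KP}. It is coherent by Corollary~\ref{cor:D}.

Suppose that all $k$ with $\lambda_k>0$ have the same parity, and fix $1\le i,j\le n-1$. By \eqref{eq:F}, the entries of these matrices $F_n^k$ in the cells $(i,j)$ and $(i+1,j+1)$ are either all nonnegative or all nonpositive. In the second case, the cell $(r,s)$ of the two with the smaller value of $|r+s-n-1|$ carries the minimum of the two entries for every such $k$. In both cases Lemma~\ref{lem:local} and \eqref{eq:KP} give
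\[
(P_M-P)(i,j)=\sum_k\lambda_k\big(Q(F_n^k)_M-Q(F_n^k)\big)(i,j)=(Q-P)(i,j).
\]
So $P_M=Q$. The same argument for the matrices $F_n^{k-1}$, the cells $(i,j+1)$ and $(i+1,j)$, and the quantity $|r-s|$ gives $Q_O=P$.

Now suppose that the sum $\lambda$ of the weights with even $k$ satisfies $0<\lambda<1$, and let $i=\lfloor n/2\rfloor$. For odd $k\le n-1$, the entries of $F_n^k$ in the cells $(i,i)$ and $(i+1,i+1)$ both equal $1$. For even $k$, the second of them equals $-1$. Hence $(Q-P)(i,i)=\lambda$. On the other hand, both entries of $A(P)$ in these cells are at least $1-2\lambda$, so $(P_M-P)(i,i)\le\max\{0,2\lambda-1\}<\lambda$.
\end{proof}

\subsection{The longest chain of dual pairs}

A \emph{chain of dual pairs} is a sequence $P_1,\ldots,P_m$, $m\ge2$, of proper quasi-copulas such that $(P_t,P_{t+1})$ is a dual pair for $1\le t<m$. By \eqref{eq:KP}, the sequence $Q(F_n^{n-1}),\ldots,Q(F_n^2)$ is a chain with $n-2$ members when $n\ge4$. It is shown in \cite[Cor.~4.9]{KP} that this chain cannot be extended. We now compare it with all other chains, whose members need not correspond to ASM.

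\begin{theorem}\label{th:chain}
Every chain of dual pairs $P_1,\ldots,P_m$ on $L_n^2$ satisfies $m\le n-2$. If $n\ge5$ and $m=n-2$, then $P_t=Q(F_n^{n-t})$ for all $t$.
\end{theorem}

\begin{proof}
Put $P_0=(P_1)_O$, $P_{m+1}=(P_m)_M$, and $d_t=P_{t+1}-P_t\ge0$ for $0\le t\le m$. Let $S_t$ be the support of $d_t$. For $1\le t\le m$ we have
\[
d_t=(P_t)_M-P_t\quad\text{and}\quad d_{t-1}=P_t-(P_t)_O.
\]
Thus $S_t$ consists of the main corners, and $S_{t-1}$ of the opposite corners, of the negative rectangles of $P_t$. Moreover, $\max d_t=-\min_RV_{P_t}(R)=\max d_{t-1}$. So $\delta=\max d_t$ is positive and does not depend on $t$, and every $S_t$ is a nonempty subset of $[1,n-1]^2$.

In a nondegenerate rectangle, the values of $j-i$ at the main corners lie strictly between its values at the opposite corners. Since $|j-i|\le n-2$ on $S_0$, we get $|j-i|\le n-2-t$ on $S_t$. As $S_m\ne\emptyset$, this proves $m\le n-2$.

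Assume from now on that $m=n-2$ and $n\ge5$. The values of $i+j$ at the opposite corners of a nondegenerate rectangle lie strictly between its values at the main corners. Since $|i+j-n|\le m$ on $S_m$, downward induction gives
\begin{equation}\label{eq:support}
d_t(i,j)=0\quad\text{whenever }|i+j-n|>t.
\end{equation}
In particular, the main corners of a negative rectangle of $P_1$ satisfy $|i+j-n|\le1$, so this rectangle is a single cell. Hence $P_1\in\D_n$, and by Corollary~\ref{cor:D} all $P_t$ lie in $\D_n$.

Write $A(P_t)=(a^{(t)}_{rs})$. We claim that for $1\le t\le m$,
\begin{equation}\label{eq:front}
d_t(i,j)=\delta\quad\text{and}\quad a^{(t)}_{i+1,j+1}=-\delta\qquad\text{whenever }i,j\ge1\text{ and }i+j=n-t.
\end{equation}
For each $t$, the second equality follows from the first. Indeed, $d_t(i-1,j-1)=0$ by \eqref{eq:support}, so $a^{(t)}_{ij}\ge0$, and Lemma~\ref{lem:local} applies. Next, a point at which $d_{t-1}=\delta$ is an opposite corner of a rectangle of $P_t$-volume $-\delta$. The upper left corner of that rectangle has $d_t=\delta$ and a smaller sum of coordinates. We start from a point with $d_0=\delta$, whose sum of coordinates is $n$ by \eqref{eq:support}. After $m$ steps we reach a point of $S_m$ with $d_m=\delta$ and sum at most $2$, which must be $(1,1)$. This proves \eqref{eq:front} for $t=m$. Finally, suppose that \eqref{eq:front} holds for some $t\ge2$. Then $d_{t-1}=\delta$ at the opposite corners $(i,j+1)$ and $(i+1,j)$ of each of the cells $(i+1,j+1)$. These are all the points required for $t-1$, so the claim is proved.

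We now compute $a^{(1)}_{rs}$ for $r,s\ge2$ with $r+s=n+2-t$, where $1\le t\le m$. By \eqref{eq:front}, $a^{(t)}_{rs}=-\delta$. For $1\le u<t$ we have
\[
a^{(u+1)}_{rs}-a^{(u)}_{rs}=d_u(r-1,s-1)+d_u(r,s)-d_u(r-1,s)-d_u(r,s-1).
\]
Let $u=t-1$. Then $a^{(u)}_{r,s+1}=-\delta$ by \eqref{eq:front}. Since $P_u\in\D_n$, the neighboring entries $a^{(u)}_{rs}$ and $a^{(u)}_{r+1,s+1}$ are positive, and so $d_u(r,s)=0$ by Lemma~\ref{lem:local}. By \eqref{eq:support} and \eqref{eq:front}, the right-hand side is therefore $-2\delta$. The same two equations show that it is $\delta$ for $u=t-2$, and $0$ for $u<t-2$. Hence $a^{(1)}_{rs}$ equals $-\delta$ if $r+s=n+1$, equals $\delta$ if $r+s=n$, and equals $0$ if $r+s<n$.

Rotation by $180^\circ$ gives another chain of the same length, so the symmetric statement holds for $r+s>n+1$. Thus $A(P_1)$ agrees with $\delta F_n^{n-1}$ in all cells with $2\le r,s\le n-1$. Summing over these cells, we obtain
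\[
\delta(n-4)=P_1(1,1)+P_1(n-1,n-1)-P_1(1,n-1)-P_1(n-1,1)\ge0+(n-2)-1-1.
\]
Since $n\ge5$, it follows that $\delta\ge1$. No entry of $A(P_1)$ is smaller than $-1$, so $\delta=1$.

Each of the rows $2,\ldots,n-1$ of $A(P_1)$ now contains an entry $-1$, at which its partial sum must drop from $1$ to $0$. Its first and last entries are thus determined by the others, and they agree with those of $F_n^{n-1}$. The same holds for the columns $2,\ldots,n-1$. The first and the last row are nonnegative and already contain an entry $1$, so the four corner entries vanish. Hence $P_1=Q(F_n^{n-1})$, and \eqref{eq:KP} gives the remaining members.
\end{proof}

Uniqueness fails for $n=4$. Let $E$ be the matrix of the permutation $2143$, whose central $2\times2$ block is zero. Averaging with $E$ halves the volume of every rectangle in $[1,3]^2$. So $\frac12(F_4^3+E)$ and $\frac12(F_4^2+E)$ give a second chain with two members.

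\section{A dual pair that does not avoid sure loss for grids of size $n\ge9$}
\label{sec:nine}

We now show that all three parts of Theorem~\ref{th:main} fail if two is replaced by three. We first describe the example for $n=9$ and then pass to larger grids. Consider the ASM
{\small\setlength{\arraycolsep}{3.2pt}
\[
A_9=\begin{pmatrix}
0&0&0&0&0&0&1&0&0\\
0&0&0&1&0&0&0&0&0\\
0&0&1&0&0&0&-1&0&1\\
0&0&0&0&0&1&0&0&0\\
0&1&0&-1&1&-1&0&1&0\\
0&0&0&1&0&0&0&0&0\\
1&0&-1&0&0&0&1&0&0\\
0&0&0&0&0&1&0&0&0\\
0&0&1&0&0&0&0&0&0
\end{pmatrix},\qquad
B_9=\begin{pmatrix}
0&0&0&1&0&0&0&0&0\\
0&0&1&0&0&0&0&0&0\\
0&1&0&-1&0&0&1&0&0\\
0&0&0&0&1&0&0&0&0\\
1&0&-1&1&-1&1&-1&0&1\\
0&0&0&0&1&0&0&0&0\\
0&0&1&0&0&-1&0&1&0\\
0&0&0&0&0&0&1&0&0\\
0&0&0&0&0&1&0&0&0
\end{pmatrix}.
\]}%
The values of $P=Q(A_9)$ and $Q=Q(B_9)$ at the points $(i,j)$ with $1\le i,j\le9$ are
{\small\setlength{\arraycolsep}{4pt}
\[
P=\begin{pmatrix}
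0&0&0&0&0&0&1&1&1\\
0&0&0&1&1&1&2&2&2\\
0&0&1&2&2&2&2&2&3\\
0&0&1&2&2&3&3&3&4\\
0&1&2&2&3&3&3&4&5\\
0&1&2&3&4&4&4&5&6\\
1&2&2&3&4&4&5&6&7\\
1&2&2&3&4&5&6&7&8\\
1&2&3&4&5&6&7&8&9
\end{pmatrix},\qquad
Q=\begin{pmatrix}
0&0&0&1&1&1&1&1&1\\
0&0&1&2&2&2&2&2&2\\
0&1&2&2&2&2&3&3&3\\
0&1&2&2&3&3&4&4&4\\
1&2&2&3&3&4&4&4&5\\
1&2&2&3&4&5&5&5&6\\
1&2&3&4&5&5&5&6&7\\
1&2&3&4&5&5&6&7&8\\
1&2&3&4&5&6&7&8&9
\end{pmatrix}.
\]}%
For $n>9$, let $A_n=A_9\oplus I_{n-9}$ and $B_n=B_9\oplus I_{n-9}$ be the block diagonal matrices with an identity matrix as the second block.

\begin{theorem}\label{th:nine}
For every $n\ge9$, the pair $(Q(A_n),Q(B_n))$ is a dual pair that does not avoid sure loss, and both of its bounds have splitting number three.
\end{theorem}

\begin{proof}
Let first $n=9$. The sets
\begin{equation}\label{eq:three}
\{0,1,2,7,8,9\},\qquad\{3,4\},\qquad\{5,6\}
\end{equation}
are $P$-supermodular and $Q$-supermodular. Indeed, in both $A_9$ and $B_9$ only the rows $3$, $5$ and $7$ contain negative entries, and the sum of the rows $3,\ldots,7$ is $(1,1,0,0,1,0,0,1,1)$.

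Both matrices are invariant under rotation by $180^\circ$, which acts on the grid by $\rho(i,j)=(9-i,9-j)$. The difference $Q-P$ is the indicator function of $S\cup\rho(S)$, where
\[
S=\big(\{1\}\times\{4,5,6\}\big)\cup\big(\{2\}\times\{3,4,5,6\}\big)\cup\big(\{3\}\times\{2,3,7,8\}\big)\cup\big(\{4\}\times\{2,3,5,7,8\}\big).
\]
Up to $\rho$, a negative rectangle $[i,k]\times[j,l]$ has $i+k\le9$, and $i$ and $k$ belong to different sets in \eqref{eq:three}. This leaves eleven pairs $(i,k)$. For each of them, the table below gives the difference of the rows $k$ and $i$, as a string of its values at $1,\ldots,9$. It also lists all negative rectangles, where $J\,|\,L$ stands for all $j\in J$ and $l\in L$ with $j<l$.
\[
\begin{array}{c|c|c|c|c}
(i,k)&P(k,\cdot)-P(i,\cdot)&\text{negative for }P&Q(k,\cdot)-Q(i,\cdot)&\text{negative for }Q\\ \hline
(1,3)&001222112&4,5,6\,|\,7,8&012111222&3\,|\,4,5,6\\
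(1,4)&001223223&6\,|\,7,8&012122333&3\,|\,4\\
(1,5)&012233234&5,6\,|\,7&122223334&\text{none}\\
(1,6)&012344345&5,6\,|\,7&122234445&\text{none}\\
(2,3)&001111001&3,4,5,6\,|\,7,8&011000111&2,3\,|\,4,5,6\\
(2,4)&001112112&6\,|\,7,8&011011222&2,3\,|\,4\\
(2,5)&012122123&3,5,6\,|\,4,7&121112223&2\,|\,3,4,5\\
(2,6)&012233234&5,6\,|\,7&121123334&2\,|\,3,4\\
(3,5)&011011122&2,3\,|\,4&110112112&1,2\,|\,3\ \text{ and }\ 6\,|\,7,8\\
(3,6)&011122233&\text{none}&110123223&1,2\,|\,3\ \text{ and }\ 6\,|\,7,8\\
(4,5)&011010011&2,3,5\,|\,4,6,7&110101001&1,2,4,6\,|\,3,5,7,8
\end{array}
\]
Every listed rectangle has volume $-1$. The main corners $(i,j),(k,l)$ of the rectangles listed for $P$, together with their images under $\rho$, form exactly the set $S\cup\rho(S)$. The same is true of the opposite corners $(i,l),(k,j)$ of the rectangles listed for $Q$. Hence $P_M=Q$ and $Q_O=P$.

To rule out a copula we use a region whose volume is forced to be negative, as in the criterion of \cite[Prop.~16]{OS}. Consider
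\[
R=[2,7]\times[2,7],\qquad R_1=[3,4]\times[4,6],\qquad R_2=[5,6]\times[3,5].
\]
The bounds $P$ and $Q$ agree at all twelve corners of these rectangles. So a copula $C$ with $P\le C\le Q$ would satisfy
\[
V_C(R)=0+5-2-2=1,\quad V_C(R_1)=2+3-2-2=1,\quad V_C(R_2)=2+4-3-2=1.
\]
But $R_1$ and $R_2$ are disjoint and contained in $R$, so $V_C(R)\ge V_C(R_1)+V_C(R_2)=2$. This contradiction shows that $(P,Q)$ does not avoid sure loss.

Now let $n>9$. The quasi-copulas $Q(A_n)$ and $Q(B_n)$ extend $P$ and $Q$, and both equal $\min\{i,j\}$ when $\max\{i,j\}\ge9$. A rectangle not contained in $L_9^2$ consists of cells of nonnegative volume and, possibly, a rectangle in $L_9^2$ that touches the boundary of $L_9^2$. It is therefore not negative. So the negative rectangles are the same as for $n=9$, and both arguments above remain valid.

Adding $10,\ldots,n$ to the first set in \eqref{eq:three} shows that both splitting numbers are at most three for every $n\ge9$. By Theorem~\ref{th:main}(a), neither of them is at most two.
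\end{proof}

The negative entries of $A_n$ and of $B_n$ lie in three rows. Hence the number two is best possible in Corollary~\ref{cor:rows} as well.

\section{Conclusions}
\label{sec:conclusions}

The coherence of dense dual pairs is a special case of a general fact: a discrete imprecise copula is coherent whenever each of its bounds splits, by rows or by columns, into two supermodular submatrices. With three submatrices, even a dual pair of ASM may fail to avoid sure loss, and this happens for every $n\ge9$. The dense chain keeps a special position, since for $n\ge5$ it is the only chain of dual pairs of the largest possible length.

\smallskip
Several questions remain open. We do not know whether $9$ is the smallest size of a dual pair of ASM that does not avoid sure loss. Our condition is also not necessary for coherence. For instance, the lower bound of the coherent non-dense pair of size $7$ in \cite[\S5]{KP} is symmetric and no two of its rows $2,3,4$ form a supermodular set, so Theorem~\ref{th:main} does not cover that pair. It would be interesting to characterize the coherent dual pairs with splitting number three, and to decide whether the self-dual full-domain extensions of \cite{KPS} have a counterpart for all dual pairs with splitting number two.

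\end{document}
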